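\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CH}{\mathcal{CH}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{The Inaccessible Lasso Models:\\ Beyond the Upper Bound Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signed models that the lasso can select from an $n\times p$ design correspond to faces of a centrally symmetric polytope. Sepehri and Harris \cite{sh} deduced from the upper bound theorem that most models of size $\kappa n$ are inaccessible when $\kappa>1/2$ and $p/n$ is large. No argument valid for all centrally symmetric simplicial spheres can pass $1/2$. We pass it by using the linear structure of the design. For every $\kappa>3/8$, once $p/n$ exceeds a constant depending on $\kappa$, every full-rank design with unique lasso solutions leaves only an exponentially small share of the models of size $\kappa n$ accessible. Hence, as $k$ and $p/k$ grow, basis pursuit needs at least $(8/3-o(1))k$ measurements to recover a typical signed $k$-sparse vector, whatever the matrix. We also show that at every fixed ratio $p/n>1$, accessibility breaks down for all designs strictly earlier than spheres allow. It follows that for all $p>n\ge2$, the largest number of facets of a centrally symmetric $n$-polytope with at most $2p$ vertices is, up to a constant factor, $e^{-\Theta(\min(n,p-n))}$ times the maximum for spheres. We do not determine the optimal constants.
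\end{abstract}

\tableofcontents

\section{Introduction}
When variables outnumber observations, the lasso \cite{tib} is a standard way of choosing among them. Some choices, however, are ruled out before any response is seen. Sepehri and Harris \cite{sh} called a set of variables, with signs for their coefficients, \textit{accessible} if some response makes the lasso select it. They identified the accessible models with the faces of $\CH(X)$, the convex hull of the columns of the design and their negatives. McMullen's upper bound theorem \cite{mcm} then limits the number of such models. In particular, a typical model of size $\kappa n$ is inaccessible if $\kappa>1/2$ and $p/n$ is large.

That argument makes no use of the symmetry of $\CH(X)$. Its authors asked whether symmetry could improve the count, and judged a dramatic improvement unlikely. Later work seems to support them: Novik and Zheng \cite{nz} built centrally symmetric simplicial $(n-1)$-spheres on $2p$ vertices in which every signed model of size at most $n/2$ is a face. In this paper we show that actual designs behave differently. They lose exponentially many of the faces that spheres can have, and when $p/n$ is large they fail well before size $n/2$.

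To be precise, fix $X\in\R^{n\times p}$ and $\lambda>0$, and consider
\begin{equation}\label{eq:lasso}
\min_{\beta\in\R^p}\ \tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1 .
\end{equation}
A \textit{signed model} is a vector $\xi\in\{-1,0,1\}^p$, and its size is its number of nonzero entries. It is accessible if $\xi=\sgn(\beta)$ for some $y$ and some solution $\beta$ of \eqref{eq:lasso}. Let $N_k$ be the number of accessible models of size $k$, and let
\[
\pi_k=\frac{N_k}{2^k\binom pk}
\]
be their share. We call $X$ \textit{generic} if it has rank $n$ and \eqref{eq:lasso} has a unique solution for every $y$. For $p\ge n$, almost every matrix is generic \cite{st}. We make no assumption on the scaling or the correlations of the columns.

We will prove three results. First, when $p/n\to\rho>1$, spheres can contain almost all models of size $\kappa n$ for any $\kappa$ below
\[
\kappa_0(\rho)=\rho-\sqrt{\rho^2-\rho},
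\]
a curve that decreases from $1$ to $1/2$. Theorem \ref{thm:share} shows that for every design, $\pi_k$ is already exponentially small strictly below this curve. Second, Theorem \ref{thm:count} determines how many fewer facets a symmetric polytope must have than the best symmetric sphere, up to constants in the exponent, for all $p>n\ge2$. Third, Theorem \ref{thm:38} shows that for generic designs with $p/n$ large, the constant $1/2$ can be replaced by $3/8$.

\section{Geometry of accessible models}
Let $V\subset\R^p$ be the row space of $X$, and put
\[
K=V\cap[-1,1]^p,\qquad F_\xi=\{f\in K:\ f_a=\xi_a\text{ whenever }\xi_a\ne0\}.
\]
The polytope $K$ is the image under $X^T/\lambda$ of the null model polytope of \cite{tt,sh}, and the sets $F_\xi$ are its faces. The following form of the characterization in \cite{sh}, which holds for all designs, is due to \cite{st}.

\begin{lemma}[Certificates]\label{lem:cert}
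A signed model $\xi$ is accessible if and only if $F_\xi\neq\emptyset$.
\end{lemma}
\begin{proof}
By the KKT conditions, $\beta$ solves \eqref{eq:lasso} exactly when $X^T(y-X\beta)/\lambda\in F_{\sgn(\beta)}$. This proves necessity. If $X^Tz\in F_\xi$, take $\beta=\xi$ and $y=X\xi+\lambda z$.
\end{proof}

Deleting variables from an accessible model therefore leaves it accessible, and so $\pi_k$ is nonincreasing in $k$. By Theorem 14 of \cite{es}, a matrix of rank $n$ is generic if and only if no point of $K$ has more than $n$ coordinates equal to $\pm1$. In that case $\CH(X)$ is simplicial, and $N_k$ is its number of $(k-1)$-dimensional faces.

It will be convenient to let the size of the model be random. Fix $0<\eps<1$ and write $\eta=1-\eps$. Let the entries of $\xi$ be independent, equal to $0$ with probability $\eta$ and to each of $\pm1$ with probability $\eps/2$. Write $P_\eps$ for the probability that $\xi$ is accessible, $S$ for its support, and $I$ for the complement of $S$. We measure the failure of accessibility by
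\[
Z=\min_{f\in K}\sum_{a\in S}(\xi_a-f_a)^2 .
\]

\begin{lemma}[From Averages to Exponential Bounds]\label{lem:tal}
$P_\eps\le\exp(-\E Z/16)$.
\end{lemma}
\begin{proof}
Let $d(\xi)^2=\min_\mu\sum_i\mu\{\xi':\xi'_i\ne\xi_i\}^2$, where $\mu$ ranges over probability measures on the accessible models. Talagrand's convex distance inequality \cite[Theorem 4.1.1]{tal} states that $\E\exp(d(\xi)^2/4)\le1/P_\eps$. Choose a point of $F_{\xi'}$ for each accessible $\xi'$, and let $f\in K$ be the $\mu$-average of these points. For $a\in S$ we have $|\xi_a-f_a|\le2\mu\{\xi':\xi'_a\ne\xi_a\}$. Thus $Z\le4d(\xi)^2$, and Jensen's inequality finishes the proof.
\end{proof}

\section{Bounding the share of accessible models}\label{sec:share}
In terms of $\eps=k/p$, the curve $\kappa_0$ is $n/p=2\eps-\eps^2=1-\eta^2$. This curve has a second meaning. On it, the least squares certificate (cf.\ \cite{fuchs}) has mean square about $1$ or more off the support, whatever the design. For a model to be accessible, almost all of those entries would have to be close to $\pm1$. Each entry is a weighted sum of the random signs, and such a sum has nearly constant modulus only when a single term dominates it, as in the theorem of Friedgut, Kalai and Naor \cite{fkn}. We will show that dominant terms force the leverages to fluctuate, which in turn raises the mean square. We work with a ridge version of the certificate so as to get a bound on $Z$.

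Throughout this section, $X$ is any matrix with
\begin{equation}\label{eq:cond}
n\le(1-\eta^2+\gamma\eps\eta^2)\,p,\qquad\text{where }\gamma=1/4200 .
\end{equation}
Put $\theta=\gamma\eps\eta$. Let the columns of $A$ be a basis of $\ker X$, let $D$ be the diagonal matrix with entries $\theta$ on $S$ and $1+\theta$ on $I$, and define
\[
H=A(A^TDA)^{-1}A^T,\qquad v=H\xi,\qquad R=\xi^TH\xi .
\]
The matrix $H$ is positive semidefinite and depends on $I$ but not on the signs. It satisfies
\begin{equation}\label{eq:H}
HDH=H,\qquad \tr(DH)=\dim\ker X\ge\eta^2(1-\gamma\eps)p .
\end{equation}

\begin{lemma}[A Test Vector]\label{lem:test}
$\displaystyle Z/\theta\ge R-|I|+\sum_{i\in I}(|v_i|-1)^2$.
\end{lemma}
\begin{proof}
Let $f\in K$ attain $Z$. Since $v\in\ker X$ is orthogonal to $f$,
\[
2R=2\sum_{a\in S}v_a(\xi_a-f_a)-2\sum_{i\in I}v_if_i\le\theta\|v\|_2^2+Z/\theta+2\sum_{i\in I}|v_i| .
\]
By \eqref{eq:H}, $R=v^TDv$, so $\theta\|v\|_2^2=R-\sum_{i\in I}v_i^2$. Substitute this and complete the square.
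\end{proof}

We study $R$ by the usual leave-one-out method. Let $H^j$ be the matrix $H$ computed with $I\cup\{j\}$ in place of $I$, and define the \textit{leverage} $\ell_j=1-H^j_{jj}$. It is independent of $\xi_j$. By \eqref{eq:H} we have $H^j_{jj}\le1/(1+\theta)$, so $0<\ell_j\le1$. For $i\in I$ and $a\in S$, the Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
H_{aa}=\frac{1-\ell_a}{\ell_a},\qquad H^a_{ia}=\ell_aH_{ia},\qquad \ell_i=1-H_{ii}=(1-H^a_{ii})-\ell_aH_{ia}^2 .
\end{equation}
Let $\ell$ be the leverage of an independent, uniformly random index, and put
\[
\sigma=\E\,\frac{(\ell-\eps)^2}{\eps\eta\,\ell}.
\]

\begin{lemma}[Fluctuating Leverages Are Costly]\label{lem:lev}
$\E R\ge\eta p\,(1+\sigma/2-3\gamma)$.
\end{lemma}
\begin{proof}
Write $\E R=\eta p\,u$. Averaging over the signs gives $\E R=\E\sum_{a\in S}H_{aa}$, so by \eqref{eq:SM},
\[
u=\E\,\frac{\eps(1-\ell)}{\eta\ell}=1-\frac{\E\ell-\eps}{\eps\eta}+\sigma .
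\]
Next, $\tr(DH)=\sum_{i\in I}(1-\ell_i)+\theta\tr H$ and $\E\tr H\le\eta p(u+1)$. Taking expectations in \eqref{eq:H} and dividing by $\eta p$ yields
\[
\eta(1-\gamma\eps)\le1-\E\ell+\gamma\eps\eta(u+1),
\]
that is, $\E\ell-\eps\le\gamma\eps\eta(u+2)$. Therefore $u\ge1-\gamma(u+2)+\sigma$, and $u-1\ge(\sigma-3\gamma)/(1+\gamma)\ge\sigma/2-3\gamma$.
\end{proof}

Call $i\in I$ \textit{dominated} if $H_{ia}^2\ge1/2$ for some $a\in S$.

\begin{lemma}[Domination Forces Fluctuation]\label{lem:dom}
The expected number of dominated indices is at most $224\,\sigma\eta p$.
\end{lemma}
\begin{proof}
Call a number $x>0$ \textit{irregular} if $|x-\eps|\ge\eps/5$. Then also $|x-\eps|\ge x/6$. So $q=(x-\eps)^2/(\eps x)$ satisfies $1\le30q$, $\eps/x\le25q$ and $x/\eps\le36q$. Writing $\mathcal B$ for the event that $\ell$ is irregular, we get
\[
P(\mathcal B)\le30\eta\sigma,\qquad \E[\eps/\ell;\,\mathcal B]\le25\eta\sigma,\qquad \E[\ell/\eps;\,\mathcal B]\le36\eta\sigma .
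\]

Suppose $i\in I$, $a\in S$ and $H_{ia}^2\ge1/2$. If $\ell_a$ is regular, then by \eqref{eq:SM} the numbers $\ell_i$ and $1-H^a_{ii}$ differ by more than $2\eps/5$, so one of them is irregular. There are thus three cases.

\textit{Case 1: $\ell_i$ is irregular.} The expected number of such $i\in I$ is $\eta p\,P(\mathcal B)\le30\sigma\eta p$.

\textit{Case 2: $\ell_a$ is irregular.} By \eqref{eq:H}, $\sum_{i\in I}H_{ia}^2\le H_{aa}\le1/\ell_a$, so $a$ dominates at most $2/\ell_a$ indices. The expected number of pairs in this case is at most $2\eps p\,\E[1/\ell;\mathcal B]\le50\sigma\eta p$.

\textit{Case 3: $\ell_a$ is regular and $1-H^a_{ii}$ is irregular.} By \eqref{eq:SM}, the following event occurs:
\[
\mathcal B_{ia}=\{i\in I,\ \ (H^a_{ia})^2\ge\eps^2/4,\ \ 1-H^a_{ii}\text{ is irregular}\}.
\]
It is independent of $\xi_a$, so $P(a\in S,\mathcal B_{ia})=(\eps/\eta)P(a\in I,\mathcal B_{ia})$. When $a\in I$ we have $H^a=H$, and for $i\in I$, \eqref{eq:H} gives
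\[
\sum_{a\in I\setminus\{i\}}H_{ia}^2\le H_{ii}-H_{ii}^2\le\ell_i .
\]
So $\mathcal B_{ia}$ occurs for at most $4\ell_i/\eps^2$ indices $a\in I\setminus\{i\}$, and for none unless $\ell_i$ is irregular. The expected number of pairs in this case is therefore at most
\[
\frac\eps\eta\cdot\eta p\cdot\E\Big[\frac{4\ell}{\eps^2};\,\mathcal B\Big]\le144\sigma\eta p .
\]
Adding the three bounds proves the lemma.
\end{proof}

\begin{lemma}[Undominated Sums]\label{lem:rad}
Let $W=\sum_ab_as_a$, where the $s_a$ are independent uniform signs and every $b_a^2\le1/2$. Then $\E(|W|-1)^2\ge1/700$.
\end{lemma}
\begin{proof}
Let $x=\sum b_a^2$. If $x>1.1$, the triangle inequality gives $\E(|W|-1)^2\ge(\sqrt x-1)^2>1/700$. Suppose $x\le1.1$. Since $\E W^4=3x^2-2\sum b_a^4\ge3x^2-x$,
\[
\E(W^2-1)^2\ge3x^2-3x+1\ge1/4 .
\]
Also $(W^2-1)^2(|W|+1)^2\le2(W^6+1)$ and $\E W^6\le15x^3<20$. By Cauchy--Schwarz,
\[
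1/16\le\E(|W|-1)^2\cdot\E\big[(W^2-1)^2(|W|+1)^2\big]\le42\,\E(|W|-1)^2.\qedhere
\]
\end{proof}

\begin{theorem}[Share of Accessible Models]\label{thm:share}
Let $X$ be any $n\times p$ matrix. If \eqref{eq:cond} holds, then
\[
P_\eps\le\exp(-10^{-8}\eps\eta^2p).
\]
Consequently, if $1\le k<p$ and $n\le2k-k^2/p+\gamma k(1-k/p)^2$, then
\[
\pi_k\le2\exp\big(-10^{-8}\,k(1-k/p)^2\big).
\]
\end{theorem}
\begin{proof}
Given $I$, Lemma \ref{lem:rad} applies to $v_i=\sum_{a\in S}H_{ia}\xi_a$ for every undominated $i\in I$. Lemmas \ref{lem:test}, \ref{lem:lev} and \ref{lem:dom} then give
\[
\frac{\E Z}{\theta\eta p}\ge\frac\sigma2-3\gamma+\frac{1-224\sigma}{700}\ge\frac1{1400}.
\]
The first claim follows from Lemma \ref{lem:tal}, as $16\cdot1400\cdot4200<10^8$. For the second, take $\eps=k/p$. Then $|S|$ is binomial with median $k$, so monotonicity of the shares gives $P_\eps\ge\pi_k/2$.
\end{proof}

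If $p/n\to\rho>1$ and $k/n\to\kappa<\rho$, the share is thus exponentially small as soon as
\begin{equation}\label{eq:curve}
2\kappa-\kappa^2/\rho+\gamma\kappa(1-\kappa/\rho)^2>1 .
\end{equation}
Since $2\kappa_0-\kappa_0^2/\rho=1$, this includes an interval of values of $\kappa$ below $\kappa_0(\rho)$.

\section{Counting accessible models}\label{sec:count}
We first recall what is possible for spheres. Put $m=p-n$ and $r=\lfloor n/2\rfloor$. If a simplicial $(n-1)$-sphere has $N_k$ faces with $k$ vertices, its $h$-polynomial is
\[
h(t)=\sum_ih_it^i=\sum_kN_k\,t^k(1-t)^{n-k}.
\]
Its coefficients are nonnegative and satisfy $h_i=h_{n-i}$, and $h(1)=N_n$ is the number of facets \cite{mcm,stan}. Adin \cite{adin} and Stanley showed that among centrally symmetric spheres on $2p$ vertices, all face numbers are maximized by one containing every signed model of size at most $r$, if it exists. Novik and Zheng \cite{nz} proved that it always does.

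For such a sphere, $h_0,\dots,h_r$ are the first coefficients of $G(t)=(1+t)^p(1-t)^{-m}$. By symmetry, its number of facets is $2^{n-2r}$ times the coefficient of $t^r$ in $(1+t)^{2r}\big(\frac{1+t}{1-t}\big)^{m+1}$. Substituting $z=t/(1+t)^2$ in Cauchy's formula turns this into the coefficient of $z^r$ in $(1-4z)^{-m/2-1}$. So the maximum number of facets for spheres is
\[
M(n,p)=2^n\binom{r+m/2}{r},
\]
which is $2^n\binom{p/2}{n/2}$ for even $n$.

The link with Section \ref{sec:share} is the following identity. For generic $X$ and $t=\eps/(2-\eps)$, we have $1-t=\eta(1+t)$, and hence
\begin{equation}\label{eq:link}
P_\eps=\sum_kN_k(\eps/2)^k\eta^{p-k}=\eta^m(1+t)^{-n}h(t)=h(t)/G(t).
\end{equation}

\textit{Remark.} Identity \eqref{eq:link} also holds for spheres, and it explains the curve $\kappa_0$. For a Novik--Zheng sphere it gives $P_\eps\ge P(Y\le r)$, where $Y$ has generating function $G(tz)/G(t)$. This $Y$ is a sum of $p$ Bernoulli and $m$ geometric variables, all independent, with mean $p\eps/2+m\eps/(2\eta)$. The mean is less than $n/2$ exactly when $2\eps-\eps^2<n/p$. By the law of large numbers, these spheres contain almost all models of size $\kappa n$ for every $\kappa<\kappa_0(\rho)$. So Theorem \ref{thm:share} is false for spheres at every $\rho>1$.

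\begin{theorem}[Upper Bound Theorem for Symmetric Polytopes]\label{thm:count}
There are absolute constants $c,C>0$ with the following property. Let $p>n\ge2$ and $\nu=\min(n,p-n)$, and let $N^*(n,p)$ be the largest number of facets of a centrally symmetric $n$-polytope with at most $2p$ vertices. Then
\[
6^{-\nu}M(n,p)\le N^*(n,p)\le Ce^{-c\nu}M(n,p).
\]
\end{theorem}
\begin{proof}
Write the polytope as $\CH(X)$. A sufficiently small perturbation of $X$ cannot decrease the number of facets, because each vertex of the polar is a limit of vertices of the perturbed polars. So we may take $X$ generic.

Choose $\eta^2=m/p$. Then \eqref{eq:cond} holds, and $\eps\eta^2p=\eps m\ge nm/(2p)\ge\nu/4$. Since $(1+t)^2/t=4/(1-\eta^2)=4p/n$, identity \eqref{eq:link} and Theorem \ref{thm:share} give
\begin{equation}\label{eq:ht}
t^{-r}h(t)\le2^n(p/n)^r(p/m)^{m/2}\exp(-10^{-8}\nu/4).
\end{equation}
Put $b=m/2$. We have $p/n\le(r+b)/r$ and $p\le2(r+b)+1$, so by Stirling's formula,
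\[
(p/n)^r(p/m)^{m/2}\le\sqrt e\,\frac{(r+b)^{r+b}}{r^rb^b}\le C\sqrt\nu\binom{r+b}r .
\]
The upper bound follows, because $N_n\le2\sum_{i\le r}h_i\le2t^{-r}h(t)$.

For the lower bound we use free sums of polytopes, for which dimensions and vertex numbers add and facet numbers multiply. We also use
\[
\binom{r+b}r\le\frac{(r+b)^{r+b}}{r^rb^b}\le\min\Big\{\Big(\frac{e(r+b)}r\Big)^r,\ \Big(\frac{e(r+b)}b\Big)^b\Big\}.
\]
If $m\ge n/2$, take $r$ symmetric polygons with $2\lfloor(2r+m)/r\rfloor$ vertices each, and $n-2r$ segments. Their free sum has at least $2^{n-2r}((2r+m)/r)^r\ge(2e)^{-r}M(n,p)$ facets, and $r\le\nu$.

If $m<n/2$, let $d=2\lfloor n/(2m)\rfloor\ge n/(2m)$. The convex hull of $\pm e_1,\dots,\pm e_d$ and $\pm\sum_ie_i$ is polar to a copy of $\{f\in[-1,1]^{d+1}:\sum f_i=0\}$. It therefore has $(d+1)\binom d{d/2}\ge2^d\sqrt{d/2}$ facets. The free sum of $m$ copies and $n-md$ segments has at least $2^n(n/(4m))^{m/2}\ge(6e)^{-m/2}M(n,p)$ facets.
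\end{proof}

The exponential saving carries over to the classical upper bound theorem, uniformly in the number of vertices.

\begin{corollary}
There are absolute constants $c,C>0$ such that every centrally symmetric $n$-polytope has at most $Ce^{-cn}$ times as many facets as the cyclic $n$-polytope with the same number of vertices.
\end{corollary}
\begin{proof}
By the upper bound theorem for spheres \cite{stan}, the cyclic polytope with $2p$ vertices has at least $M(n,p)$ facets. So Theorem \ref{thm:count} settles the case $m\ge n/50$. If $m<n/50$, then $M(n,p)\le2^n(51e)^{n/100}\le2.2^n$. The cyclic polytope has at least $\binom{3r}r\ge(27/4)^r/(3r+1)$ facets, and $\sqrt{27/4}>2.5$.
\end{proof}

For the total number of accessible models, the bound in \cite{sh} is of order $n\,(8e(\rho-\frac14))^{n/2}$. Its base can be reduced by a fixed factor, however large $\rho$ is.

\begin{corollary}
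There are absolute constants $c,C>0$ such that every generic design with $\rho=p/n\ge9/8$ has at most $Ce^{-cn}\big(8e(\rho-\frac12)\big)^{n/2}$ accessible models.
\end{corollary}
\begin{proof}
With $\eta^2=m/p\ge1/9$ we have $t\le1/2$ and $\nu\ge n/8$. Hence
\[
\sum_kN_k=2^nh(1/2)\le2^{n+1}\sum_{i\le r}h_i2^{-i}\le2^{n+1-r}\,t^{-r}h(t).
\]
Now apply \eqref{eq:ht}, and note that $\rho^\rho/(\rho-1)^{\rho-1}=\exp\big(1+\int_{\rho-1}^\rho\log x\,dx\big)\le e(\rho-\frac12)$.
\end{proof}

\section{Model selection inconsistency below one half}
When $p/n$ is large, the upper bound theorem and the least squares computation each give the constant $1/2$, for unrelated reasons. In this section we make the two effects act together.

We reveal a random model in batches. After $t$ variables, the face $F_\xi$ has dimension $n-t$. We will deduce from the upper bound theorem that it is usually thin in all but about $n-2t$ directions. The next random signs must be matched using only those directions, and this pushes the certificate outward at a rate of about $1/(n-2t)$ per variable. The cube leaves room for a total push of $\log2$, which is used up at $t=3n/8$.

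Give $V$ the Euclidean norm $(p^{-1}\sum_if_i^2)^{1/2}$, and let $B$ be its unit ball, so that $K\subset B$. A nonempty set $F\subset K$ is \textit{$(d,\tau)$-thin} if
\[
F\subset\mathcal N+E+\tau B
\]
for some subspace $E\subset V$ of dimension at most $d$ and some $\mathcal N\subset F$ with $|\mathcal N|\le e^{\tau^2n}$.

We will need Pisier's regular version of the Milman ellipsoid \cite[Chapter 7]{pis}. It states that there is an absolute constant $C_0\ge1$ such that for each origin-symmetric convex body $L$ of dimension at most $n$ there is a centered ellipsoid $\mathcal E$ in the span of $L$ with the following property. For all $u\ge1$, $L$ is covered by at most $e^{C_0n/u}$ translates of $u\mathcal E$, and $\mathcal E$ is covered by at most $e^{C_0n/u}$ translates of $uL$.

\begin{lemma}[Few Faces Are Thick]\label{lem:thin}
For each $0<\tau<1$ there is $C_\tau$ such that, for every generic $X$ and every integer $1\le d\le n$, at most $C_\tau^n(p/n)^{(n-d)/2}$ accessible models have a face $F_\xi$ that is not $(d,\tau)$-thin.
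\end{lemma}
\begin{proof}
Suppose $F=F_\xi$ is not thin. Let $\mathcal E$ be Pisier's ellipsoid for $L=F-F$, and put $u=C_0/\tau^2$ and $b=\tau/(2u)$. Then $F$ is covered by at most $e^{\tau^2n}$ translates of $u\mathcal E$, and hence by as many translates of $2u\mathcal E$ with centers in $F$. If at most $d$ semi-axes of $\mathcal E$ exceeded $b$, then $F$ would be thin. So $\mathcal E\supset b(B\cap E)$ for some subspace $E$ of dimension $d$.

Normalize $d$-dimensional volume so that unit balls have volume $1$. The set $b(B\cap E)$ is covered by at most $e^{C_0n}$ translates of $L$. By Brunn's theorem, the central section of $L$ is the largest one parallel to $E$. Hence $\vol(L\cap E)\ge(be^{-C_0})^n$.

Fix an orthonormal basis of $V$, the same for all $\xi$. For a set $J$ of $d$ basis vectors, let $P_J$ be the projection onto their span. By the Cauchy--Binet formula, some $P_J$ shrinks volumes in $E$ by a factor of at most $2^n$. The Rogers--Shephard inequality \cite{rs} gives $\vol(P_JF-P_JF)\le4^d\vol(P_JF)$. Therefore $\vol(P_JF)\ge(be^{-C_0}/8)^n$ for this $J$.

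Now choose $J$ uniformly, and then $z$ uniformly in $P_JB$. The random flat $\Lambda=\{f\in V:P_Jf=z\}$ meets $F$ with probability at least $(be^{-C_0}/16)^n$.

On the other hand, $K\cap\Lambda$ is a polytope of dimension $d'\le n-d$ with at most $2p$ facets. By the upper bound theorem \cite{mcm}, its number of vertices is at most
\[
2\binom{2p}{\lfloor d'/2\rfloor}\le2e^n(2p/n)^{(n-d)/2}.
\]
Every face $F_\xi$ that meets $\Lambda$ contains one of these vertices. Since $X$ is generic, each vertex lies in $F_\xi$ for at most $2^n$ models $\xi$. So $\Lambda$ always meets at most $2(2e)^n(2p/n)^{(n-d)/2}$ of the faces $F_\xi$. Comparing this with the expected number of faces that it meets proves the lemma.
\end{proof}

To measure how far a certificate has been pushed, define
\[
U(z)=\frac1{1-\log(1+z)}\quad(0\le z\le1),\qquad \Phi(f)=\frac1p\sum_{i=1}^pU(f_i^2),\qquad\phi(F)=\min_{f\in F}\Phi(f).
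\]
The function $U$ is increasing and convex, with $1\le U<4$ and $1\le U'<6$. It is chosen so that
\begin{equation}\label{eq:U}
(1+z)U'(z)=U(z)^2,\qquad \frac1{U(0)}-\frac1{U(1)}=\log2 .
\end{equation}
A \textit{draw} will mean a uniformly random pair $(a,s)\in\{1,\dots,p\}\times\{-1,1\}$.

\begin{lemma}[The Cost of a Batch]\label{lem:batch}
For $0<\alpha\le1/2$ and all sufficiently small $\delta>0$ there are $\tau,c\in(0,1)$, depending only on $\alpha$ and $\delta$, with the following property. Let $F\subset K$ be compact, convex and $(d,\tau)$-thin, where $d\le n$. Make $j=\lfloor\delta n\rfloor\ge1$ independent draws $(a_l,s_l)$, and let $F'=\{g\in F:g_{a_l}=s_l\text{ for all }l\}$. Then with probability at least $1-e^{-cn}$, either $F'$ is empty or
\[
\phi(F')\ge\phi(F)+(1-\alpha)\frac{j\,\phi(F)^2}{d+2\alpha n}.
\]
\end{lemma}
\begin{proof}
Let $f$ minimize $\Phi$ on $F$, and put $w_i=U'(f_i^2)\in[1,6]$. In this proof, norms and orthogonal projections refer to the inner product $\langle g,g'\rangle=p^{-1}\sum_iw_ig_ig'_i$ on $V$, and $C$ denotes constants depending only on $\alpha$. Convexity of $U$ and first order optimality of $f$ give
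\begin{equation}\label{eq:breg}
\Phi(g)-\Phi(f)\ge2\langle f,g-f\rangle+\|g-f\|^2\ge\|g-f\|^2\qquad(g\in F).
\end{equation}

Let $E$ and $\mathcal N$ witness the thinness of $F$, and let $P$ be the projection onto $E$. Define $\psi_a\in V$ by $\langle\psi_a,g\rangle=g_a$ for all $g\in V$. Expanding in orthonormal bases shows that the averages over $a$ of $w_a\|P\psi_a\|^2$ and $w_a\|\psi_a\|^2$ are $\dim E$ and $\dim V$. So the numbers
\[
L_a=w_a\|P\psi_a\|^2+\alpha w_a\|\psi_a\|^2+\alpha n
\]
have average at most $d+2\alpha n$. Put $\chi_a=w_a/L_a\le6/(\alpha n)$, and for a draw $(a,s)$ let
\[
\zeta=\chi_a(s-f_a)\psi_a,\qquad\mu=\E\,\chi_a(s-f_a)^2 .
\]
Because the sign $s$ has mean zero, \eqref{eq:U} and Cauchy--Schwarz give
\begin{equation}\label{eq:mu}
\frac Cn\ge\mu=\E\,\frac{U(f_a^2)^2}{L_a}\ge\frac{\phi(F)^2}{d+2\alpha n}\ge\frac1{2n}.
\end{equation}
Since $\chi_a\|P\psi_a\|^2\le1$ and $\chi_a\|\psi_a\|^2\le1/\alpha$, we also have
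\begin{equation}\label{eq:zeta}
\E\|P\zeta\|^2\le\mu,\qquad\|\zeta\|^2\le\frac Cn,\qquad\E\langle\zeta,g\rangle^2\le\frac C{n^2}\|g\|^2\quad(g\in V).
\end{equation}
The last bound implies $\|\E\zeta\|\le C/n$.

Let $F^\circ=\{g\in F:\|g-f\|^2\le(1-\alpha)j\mu\}$, and consider
\[
Y=\min_{g\in F^\circ}\sum_{l=1}^j\chi_{a_l}(s_l-f_{a_l})(s_l-g_{a_l}).
\]
If the conclusion of the lemma fails, then $F'$ meets $F^\circ$ by \eqref{eq:breg} and \eqref{eq:mu}, and so $Y\le0$. Changing one draw changes $Y$ by at most $C/n$. By the bounded differences inequality \cite{mcd}, it is therefore enough to show that $\E Y\ge\alpha\delta/16$.

We have $\E Y=j\mu-\E\max_{g\in F^\circ}\langle\sum_l\zeta_l,g-f\rangle$. Let $\Xi=\sum_l(\zeta_l-\E\zeta)$, and for $v\in\mathcal N$ let $v'=(1-P)(v-f)$, so that $\|v'\|^2\le24$. By thinness, for each $g\in F$ the vector $g-f$ is within $\sqrt6\,\tau$ of $P(g-f)+v'$ for some $v\in\mathcal N$. Hence for $g\in F^\circ$,
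\[
\Big\langle\sum_l\zeta_l,\,g-f\Big\rangle\le\sqrt{(1-\alpha)j\mu}\,\big(\|P\Xi\|+j\|\E\zeta\|\big)+\sqrt6\,\tau\|\Xi\|+\max_{v\in\mathcal N}\langle\Xi,v'\rangle .
\]
By \eqref{eq:zeta}, $\E\|P\Xi\|\le\sqrt{j\mu}$, $\,j\|\E\zeta\|\le C\delta$ and $\E\|\Xi\|\le C$. Also $\delta/4\le j\mu\le C\delta$ and $1-\sqrt{1-\alpha}\ge\alpha/2$. Thus
\begin{equation}\label{eq:EY}
\E Y\ge\alpha\delta/8-C\delta^{3/2}-C\tau-\E\max_{v\in\mathcal N}\langle\Xi,v'\rangle .
\end{equation}

It remains to bound the last term. By symmetrization it is at most $2\E\max_v\langle\Xi',v'\rangle$, where $\Xi'=\sum_ls'_l\zeta_l$ and the $s'_l$ are new independent signs. The operator $Q=\sum_l\zeta_l\otimes\zeta_l$ satisfies, by \eqref{eq:zeta},
\[
\E\tr Q^2\le j\,\E\|\zeta_1\|^4+j^2\,\E\langle\zeta_1,\zeta_2\rangle^2\le C/n .
\]
Let $\Pi$ project onto the eigenspaces of $Q$ with eigenvalues above $1/(\tau n)$. Then
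\[
\E\|\Pi\Xi'\|^2=\E\tr(\Pi Q)\le\tau n\,\E\tr Q^2\le C\tau,
\]
so $\Pi\Xi'$ contributes at most $C\sqrt\tau$. Given the draws, each $\langle(1-\Pi)\Xi',v'\rangle$ is a weighted sum of independent signs with variance at most $24/(\tau n)$. The expected maximum of at most $e^{\tau^2n}$ such sums is at most $\sqrt{48\tau}$. So the last term of \eqref{eq:EY} is at most $C\sqrt\tau$. Taking first $\delta$ and then $\tau$ small gives $\E Y\ge\alpha\delta/16$.
\end{proof}

\begin{theorem}[Inaccessibility Above Three Eighths]\label{thm:38}
For every $\kappa>3/8$ there are $\rho_0,c,C>0$ such that every generic $n\times p$ design with $p\ge\rho_0n$ satisfies
\[
\pi_k\le Ce^{-cn}\qquad\text{for all }k\ge\kappa n .
\]
\end{theorem}
\begin{proof}
We may assume that $\kappa<1/2$ and that $n$ is large. Since $\kappa>3/8$,
\[
\int_0^\kappa\frac{dx}{1-2x}=\frac12\log\frac1{1-2\kappa}>\log2 .
\]
So we can choose $\alpha$, and then $\delta\le\alpha^2$ small enough for Lemma \ref{lem:batch}, such that with $T=\lfloor\kappa/\delta\rfloor$,
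\begin{equation}\label{eq:riemann}
(1-\alpha)^2\sum_{q=0}^{T-1}\frac\delta{1-2q\delta+4\alpha}>\log2 .
\end{equation}
Let $\tau$ and $c$ be given by that lemma. None of these numbers depends on $p$.

Make $T$ batches of $j=\lfloor\delta n\rfloor$ independent draws. Let $F_q$ be the set of points of $K$ that match the first $t_q=qj$ draws, and let $d_q=\min(n,\lceil n-2t_q+\alpha n\rceil)$. Let $\mathcal A$ be the event that all $t_T$ drawn variables are distinct and $F_T\ne\emptyset$. For each $q<T$ we consider two bad events.

The first is that the first $t_q$ variables are distinct and $F_q$ is nonempty but not $(d_q,\tau)$-thin. This is impossible if $d_q=n$. Otherwise, by Lemma \ref{lem:thin}, its probability is at most
\[
\frac{t_q!}{(2p)^{t_q}}\,C_\tau^n(p/n)^{t_q-\alpha n/2}\le C_\tau^n\rho_0^{-\alpha n/2}\le e^{-n},
\]
provided $\rho_0$ is large. The second is that $F_q$ is $(d_q,\tau)$-thin, but the next batch violates the conclusion of Lemma \ref{lem:batch}. This has probability at most $e^{-cn}$.

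Suppose that $\mathcal A$ occurs and no bad event does. Then $\phi_q=\phi(F_q)$ satisfies
\[
\phi_{q+1}\ge\phi_q+x_q\phi_q^2,\qquad x_q=\frac{(1-\alpha)j}{n-2t_q+4\alpha n}.
\]
As $x_q\phi_q\le\delta/\alpha\le\alpha$, this gives $1/\phi_q-1/\phi_{q+1}\ge(1-\alpha)x_q$. Summing over $q$ and using \eqref{eq:U},
\[
(1-\alpha)\sum_{q<T}x_q\le\frac1{\phi_0}-\frac1{\phi_T}\le\log2 .
\]
For large $n$ this contradicts \eqref{eq:riemann}. Hence $P(\mathcal A)\le2Te^{-cn}$.

Finally, the drawn variables are distinct with probability $\prod_{i<t_T}(1-i/p)\ge e^{-n/\rho_0}$, and then they form a uniform signed model of size $t_T\le k$. So $\pi_k\le\pi_{t_T}\le2Te^{-cn+n/\rho_0}$. Taking also $\rho_0\ge2/c$ completes the proof.
\end{proof}

Because these bounds are exponential, they exclude approximate selection as well. Sepehri and Harris excluded models within distance of order $n/\log n$ of the truth; we can take the distance proportional to $n$.

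\begin{corollary}[No Nearby Model Is Accessible]\label{cor:near}
Consider a sequence of designs with $p/n\to\rho>1$, and let the true model $\xi$ be uniform among the signed models of size $k$, where $k/n\to\kappa<\rho$. Suppose that either
\begin{enumerate}
\item[(i)] inequality \eqref{eq:curve} holds, or
\item[(ii)] the designs are generic, $\kappa>3/8$, and $\rho$ is sufficiently large in terms of $\kappa$.
\end{enumerate}
Then there is $\delta>0$ such that, except with exponentially small probability, every accessible model omits or gives the wrong sign to at least $\delta n$ of the true variables.
\end{corollary}
\begin{proof}
In either case there are $\kappa'<\kappa$ and $c,C>0$ such that $\pi_{k'}\le Ce^{-cn}$ for all $k'\ge\kappa'n$. Let $\delta<\kappa-\kappa'$ and $j=\lfloor\delta n\rfloor$. If the conclusion fails, then deleting some $j$ variables from $\xi$ leaves an accessible model. The expected number of such deletions is $\binom kj\pi_{k-j}$, which is exponentially small once $\delta$ is small enough.
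\end{proof}

If the design is random, with a law invariant under permutations and sign changes of the columns, the same conclusion holds for each fixed true model. There is also a consequence for noiseless recovery that needs no genericity. Say that basis pursuit \textit{recovers} $\beta$ if $\beta$ is the unique minimizer of $\|b\|_1$ subject to $Xb=X\beta$.

\begin{corollary}[Basis Pursuit]
Let $k\to\infty$ and $p/k\to\infty$, and suppose $n\le(8/3-\delta)k$ for a fixed $\delta>0$. Let $\beta$ be $k$-sparse, with uniformly random support and signs and arbitrary magnitudes. Then for any $n\times p$ matrices, the probability that basis pursuit recovers $\beta$ is exponentially small in $k$.
\end{corollary}
\begin{proof}
Adding rows can only help, so take $n=\lfloor(8/3-\delta)k\rfloor$. By \cite[Theorem 4.30]{fr}, recovery holds if and only if the columns in the support of $\beta$ are linearly independent and some $f\in F_{\sgn(\beta)}$ has $|f_i|<1$ off the support. This condition survives small perturbations of $X$. So all the recovered sign vectors are accessible for some generic design, and Theorem \ref{thm:38} applies.
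\end{proof}

\textit{Remark.} For nonnegative vectors, cyclic polytopes let linear programming succeed with $2k+1$ measurements for every $p$ \cite{dt05}. Unknown signs therefore cost basis pursuit a number of extra measurements proportional to $k$, however the matrix is designed.

\section{Discussion}
We have shown that the symmetry of $\CH(X)$ restricts the lasso far more than its combinatorics would suggest. At every ratio $p/n>1$, accessibility ends strictly before the curve $\kappa_0$, and the number of facets is exponentially smaller than for spheres. For generic designs with $p/n$ large, it ends by $3n/8+o(n)$, where the error term vanishes as $p/n$ grows. Since accessibility involves neither $y$ nor $\lambda$, these limits apply at all signal strengths and noise levels, and to every rule for tuning the lasso.

The closest earlier result is Theorem 4.1 of \cite{sh}, which requires $\kappa>1/2$ and $\rho>\kappa/(\kappa-\frac12)$. It is stated for independent symmetric entries, although its counting argument applies to any generic design. For particular random designs much more is known. The Gaussian threshold for faces was found by Donoho and Tanner \cite{don,dt09}, and the threshold for actually selecting the true model by Wainwright \cite{wai}. Those results give stronger conclusions for Gaussian matrices, but say nothing about a design chosen to do as well as possible.

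In polytope theory, McMullen and Shephard \cite{ms} and Linial and Novik \cite{ln} showed that a symmetric polytope with many vertices must miss some small faces. Such results exhibit inaccessible models without showing that a typical model is inaccessible. For face numbers, the volume argument of Barvinok and Novik \cite{bn} saves a factor of about $1-2^{-n}$ over the trivial bound; the survey \cite{nov} describes the problem. Theorem \ref{thm:count} gives the correct exponential order of the saving for facets over the whole range of $p$.

We have not found the exact threshold for the best design, or the exact exponent in Theorem \ref{thm:count}. The constants in Theorem \ref{thm:share} are very small, and our proof of Theorem \ref{thm:38} needs a very large $\rho_0$, so the results describe asymptotic behavior and not problems of moderate size. We have no reason to believe that $3/8$ is optimal.

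\begin{thebibliography}{99}
\bibitem{adin} R. M. Adin. \textit{Combinatorial structure of simplicial complexes with symmetry}. PhD thesis, Hebrew University, Jerusalem, 1991.
\bibitem{bn} A. Barvinok and I. Novik. A centrally symmetric version of the cyclic polytope. \textit{Discrete Comput. Geom.} 39 (2008), 76--99.
\bibitem{don} D. L. Donoho. High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension. \textit{Discrete Comput. Geom.} 35 (2006), 617--652.
\bibitem{dt05} D. L. Donoho and J. Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. \textit{Proc. Natl. Acad. Sci. USA} 102 (2005), 9446--9451.
\bibitem{dt09} D. L. Donoho and J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. \textit{J. Amer. Math. Soc.} 22 (2009), 1--53.
\bibitem{es} K. Ewald and U. Schneider. On the distribution, model selection properties and uniqueness of the Lasso estimator in low and high dimensions. \textit{Electron. J. Stat.} 14 (2020), 944--969.
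\bibitem{fr} S. Foucart and H. Rauhut. \textit{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{fkn} E. Friedgut, G. Kalai and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. \textit{Adv. in Appl. Math.} 29 (2002), 427--437.
\bibitem{fuchs} J.-J. Fuchs. On sparse representations in arbitrary redundant bases. \textit{IEEE Trans. Inform. Theory} 50 (2004), 1341--1344.
\bibitem{ln} N. Linial and I. Novik. How neighborly can a centrally symmetric polytope be? \textit{Discrete Comput. Geom.} 36 (2006), 273--281.
\bibitem{mcd} C. McDiarmid. On the method of bounded differences. In \textit{Surveys in Combinatorics}, Cambridge University Press, 1989, 148--188.
\bibitem{mcm} P. McMullen. The maximum numbers of faces of a convex polytope. \textit{Mathematika} 17 (1970), 179--184.
\bibitem{ms} P. McMullen and G. C. Shephard. Diagrams for centrally symmetric polytopes. \textit{Mathematika} 15 (1968), 123--138.
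\bibitem{nov} I. Novik. A tale of centrally symmetric polytopes and spheres. arXiv:1711.09310.
\bibitem{nz} I. Novik and H. Zheng. Highly neighborly centrally symmetric spheres. \textit{Adv. Math.} 370 (2020). arXiv:1907.06115.
\bibitem{pis} G. Pisier. \textit{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
\bibitem{rs} C. A. Rogers and G. C. Shephard. The difference body of a convex body. \textit{Arch. Math.} 8 (1957), 220--233.
\bibitem{st} U. Schneider and P. Tardivel. The geometry of uniqueness, sparsity and clustering in penalized estimation. \textit{J. Mach. Learn. Res.} 23 (2022). arXiv:2004.09106.
\bibitem{sh} A. Sepehri and N. Harris. The accessible lasso models. \textit{Statistics} 51 (2017), 711--721.
\bibitem{stan} R. P. Stanley. The upper bound conjecture and Cohen--Macaulay rings. \textit{Stud. Appl. Math.} 54 (1975), 135--142.
\bibitem{tal} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \textit{Publ. Math. IH\'ES} 81 (1995), 73--205.
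\bibitem{tib} R. Tibshirani. Regression shrinkage and selection via the lasso. \textit{J. Roy. Statist. Soc. Ser. B} 58 (1996), 267--288.
\bibitem{tt} R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. \textit{Ann. Statist.} 40 (2012), 1198--1232.
\bibitem{wai} M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \textit{IEEE Trans. Inform. Theory} 55 (2009), 2183--2202.
\end{thebibliography}

\end{document}
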